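# A SQUARE ROOT STOPPING CRITERION FOR AUGMENTED LAGRANGIAN PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian pattern search method of Lewis and Torczon refines its mesh until the mesh size is small compared with the penalty parameter $\mu$. We show that, with suitable exploratory moves, it need only be small compared with $\sqrt\mu$. The moves use only comparisons of values of the augmented Lagrangian. They cost $O(\log(1/\mu))$ evaluations per iteration, up to a factor that may grow arbitrarily slowly. Under the smoothness, compactness, and rank assumptions of the original analysis, every limit point remains a Karush–Kuhn–Tucker point. The exponent $1/2$ is sharp. For any smaller exponent there are admissible algorithmic constants and a polynomial problem for which every pattern search on dyadic coordinate meshes converges to a nonstationary point, from a set of starting points of positive measure. For patterns fixed in advance and almost every system of $m$ linear equations in $n>m$ variables, we determine the number of directions that a mesh size $\mu^\gamma$ requires. The critical number is $\mu^{-(1-\gamma)mn/(2n-m)}$ when $m/(2n)<\gamma<1$, and no pattern suffices when $\gamma<m/(2n)$.

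**Key words.** augmented Lagrangian, pattern search, stopping criterion, evaluation complexity, Diophantine approximation

**Subject classification.** Applied and Numerical Mathematics

## 1. Introduction.

This paper concerns the size of the mesh on which a pattern search must work in order to solve

$$
\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& c(x)=0\\ &\ell\le x\le u,\end{array}\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, and $-\infty\le\ell_j<u_j\le\infty$.

Lewis and Torczon [13] solve (1.1) by applying pattern search to the subproblems of the augmented Lagrangian method of Conn, Gould, and Toint [9]. Where [9] asks for a projected gradient of size $\omega$, they ask for a mesh size $\Delta\le\theta\omega$, with a factor $\theta$ no larger than the penalty parameter $\mu$. They prove that such a factor is sufficient. We ask how much of it is necessary.

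There are two reasons to refine the mesh as $\mu$ decreases. First, a step of length $\Delta$ in a fixed direction usually leaves the constraint surface. It then pays a penalty of order $\Delta^2/\mu$ for a gain of order $\Delta$, which leads to the condition $\Delta=o(\mu)$. Second, the constraint surface usually misses the mesh. Even a long and well-aimed step may therefore pay $\Delta^2/\mu$, which leads to the condition $\Delta=o(\sqrt\mu)$.

Our main result is that, under the assumptions of [13], the first obstruction can be removed at small cost, while the second cannot in general be removed. We give exploratory moves that take a long step in one coordinate and then return to the constraint surface using $m$ others. Both the return and the choice of those $m$ coordinates are made by comparing values of the augmented Lagrangian. With these moves, $\theta=\sqrt\mu$ guarantees a stationarity residual $O(\omega)$ for (1.1), although the gradient of the augmented Lagrangian may be unbounded (Theorem 5.2). If steps must yield sufficient decrease, a subproblem takes $O(\omega^{-2})$ iterations, however small $\mu$ becomes (Theorem 5.3). No smaller power of $\mu$ works for all the algorithmic constants allowed in [13] (Theorem 5.5).

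It matters that the moves are adaptive. For linear constraints in general position we find the exact exponent relating the mesh size to the cardinality of a pattern chosen in advance (Theorem 6.2). Any power of $\mu$ saved in the mesh costs a power of $1/\mu$ in the cardinality. It follows that the logarithmic cost of our moves is unavoidable for deterministic comparison-based moves that keep no information between iterations (Corollary 6.3).

The condition $\Delta=o(\mu)$ has persisted in later direct search methods based on smooth penalization. It appears in the generating set method of Kolda, Lewis, and Torczon [12] and in the sequential penalty method of Liuzzi, Lucidi, and Sciandrone [14]. The penalty-interior point methods of Brilli et al. [4] and Audet et al. [2] reduce $\mu$ only when the step or frame size is at most $\mu^\beta$, with $\beta>1$. We know of no earlier determination of the best possible exponent.

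Following a long step with a correction is an old idea. It underlies the ravine method of Gelfand and Tsetlin [10], the generalized reduced gradient method [1], and derivative-free inexact restoration [5]. Our choice of coordinates imitates the column pivoting of Businger and Golub [6]. What we add is a way to carry out these operations on a mesh, by comparisons alone, together with an estimate of what their failure implies.

As for cost, the recent bounds of Goyens and Grapiglia [11] for the quadratic penalty method, obtained with derivatives and under different assumptions, grow like a power of the reciprocal of the feasibility tolerance. In Corollary 5.4 the growth is logarithmic. Methods that linearize $f$ and $c$ separately can avoid this difficulty by other means [7].

## 2. The stopping criterion of Lewis and Torczon.

Our notation is largely that of [13], with the constraint weights set to one. Let $B=\{x\mid \ell\le x\le u\}$, let $A(x)$ be the Jacobian of $c$, and put

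$$
\Phi(x;\lambda,\mu)=f(x)+\lambda^Tc(x)+\frac{\|c(x)\|^2}{2\mu},\qquad
\bar\lambda=\lambda+\frac{c(x)}{\mu},\qquad
g_L(x;\nu)=\nabla f(x)+A(x)^T\nu .
$$

Thus $\nabla\Phi(x)=g_L(x;\bar\lambda)$. We often work with $\Psi=\mu\Phi$, whose Hessian is

$$
\nabla^2\Psi(x)=A(x)^TA(x)+\mu\nabla^2f(x)+\sum_{i=1}^m(\mu\lambda_i+c_i(x))\nabla^2c_i(x).\tag{2.1}
$$

An index set used as a subscript selects components of a vector or columns of a matrix. Unmarked norms are Euclidean.

Let $P[\cdot]$ be the projection onto $B$ and let $P(x,g)=x-P[x-g]$. A feasible point $x$ is a Karush–Kuhn–Tucker (KKT) point if $P(x,g_L(x;\nu))=0$ for some $\nu$. The quantity $|P(x,g)_j|$ equals $\min(g_j,x_j-\ell_j)$ if $g_j\ge0$ and $\min(-g_j,u_j-x_j)$ otherwise. Hence, for $s,t>0$,

$$
\text{if }\pm g_j\ge-s\text{ whenever }x\pm te_j\in B,\quad\text{then }\|P(x,g)\|_\infty\le\max(s,t).\tag{2.2}
$$

In this paper a *pattern search* is an iteration of the following kind. Given $x\in B$ and a mesh size $\Delta$, an exploratory moves algorithm looks for a point of $B\cap(x+\Delta\mathbb Z^n)$ with a smaller value of $\Phi$. It must find one if some point $x\pm\Delta e_j\in B$ has a smaller value. If a point is found, it replaces $x$. Otherwise the iteration is *unsuccessful* and $\Delta$ is halved.

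In [13] the search stops once $\Delta\le\theta\omega$, where $\theta=(1+\|\lambda\|+1/\mu)^{-1}$. Proposition 5.1 of that paper then gives $\|P(x,\nabla\Phi(x))\|=O(\omega)$. We shall bound $P(x,g_L(x;\nu))$ instead, for a multiplier $\nu$ that the algorithm never computes.

## 3. Exploratory moves with restoration.

### 3.1. The moves.

Let $0<\mu<1$ and let $M$ be a positive integer. Define

$$
p=\lceil\tfrac12\log_2(1/\mu)\rceil,\qquad \rho=2^p\Delta,\qquad\text{so that}\quad \Delta/\sqrt\mu\le\rho<2\Delta/\sqrt\mu .\tag{3.1}
$$

For $y\in B$ and an index set $I$, the *restored point* $R(y,I)$ is computed as follows. For $t=\rho,\rho/2,\dots,\Delta$ in turn, perform $M$ polls. Each poll replaces $y$ by a point of least $\Phi$ among those of $y$ and $y\pm te_i$, $i\in I$, that lie in $B$. The complete moves are given in Fig. 3.1.

> a) Set $F=\{j\mid \ell_j+2M\rho\le x_j\le u_j-2M\rho\}$ and $I=\emptyset$.
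>
> b) While $|I|<m$ and $F\setminus I\neq\emptyset$, compute $y_j=R(x+\rho e_j,I)$ for all $j\in F\setminus I$, and add to $I$ an index $j$ for which $\Phi(y_j)$ is *largest*.
>
> c) Compute $y_j^\pm=R(x\pm\rho e_j,I)$ for each $j\notin I$ and each sign with $x\pm\rho e_j\in B$.
>
> d) Return a point $x^+$ of least $\Phi$ among $x$, the points $y_j^\pm$, and the points $x\pm\Delta e_j\in B$, $1\le j\le n$.

FIG. 3.1. *Exploratory moves with restoration.*

Step b) selects the coordinate whose effect is hardest to undo with the coordinates already chosen. There are at most $(m+2)n$ restorations, so the number of evaluations of $\Phi$ is at most

$$
2n+(m+2)n\,\bigl(1+2mM(p+1)\bigr)=O(nm^2Mp).\tag{3.2}
$$

Fix $\sigma\in[0,1]$. The iteration is successful if $\Phi(x^+)<\Phi(x)-\sigma\rho^2$. For $\sigma=0$ this is a pattern search in the sense of Section 2, and it uses only the order of the values of $\Phi$. We need $\sigma>0$ only when counting iterations.

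### 3.2. The accuracy of a restoration.

**LEMMA 3.1.** *Let $|I|\le m$ and suppose that $B$ contains*

$$
Q=\{y+z\mid z_i=0\text{ for }i\notin I,\ \|z\|_\infty\le2M\rho\}.
$$

*Suppose that $\|\nabla\Psi(y)_I\|\le K\rho$ and that, throughout $Q$, the principal submatrix of $\nabla^2\Psi$ indexed by $I$ has its eigenvalues in $[a,b]$, where $a>0$. Let $D=\max(mb^2/(2a),K^2/(8a))$. If $M\ge6D/b$, then*

$$
\min_Q\Psi\le\Psi(R(y,I))\le\min_Q\Psi+D\Delta^2 .
$$

*Proof.* The case $I=\emptyset$ is trivial. The step lengths of all the polls sum to less than $2M\rho$, so every trial point lies in $Q$. For $v\in Q$ let $\phi(v)=\Psi(v)-\min_Q\Psi$. Strong convexity gives

$$
\phi(v)\le\|\nabla\Psi(v)_I\|^2/(2a).\tag{3.3}
$$

If $\phi(v)>Dt^2$, then (3.3) shows that $\|\nabla\Psi(v)_I\|_\infty\ge bt$. A poll at $v$ with step $t$ then reduces $\phi$ by at least $bt^2-bt^2/2=bt^2/2$.

Since $Mb/2\ge3D$, the $M$ polls with step $t$ take any point with $\phi\le4Dt^2$ to one with $\phi\le Dt^2=4D(t/2)^2$. By (3.3) we have $\phi(y)\le4D\rho^2$ at the start. The result follows by induction over $t=\rho,\dots,\Delta$. □

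## 4. The coarse mesh augmented Lagrangian method.

The outer iteration is that of [13], with the essential changes boxed. We omit the final convergence test, so that the sequence of iterates is infinite. We also omit the safeguard $\gamma_1$ of [13], which has no effect when $\mu_0\le\gamma_1<1$.

**Step 0 [Initialization].** Choose $x^{(-1)}\in B$, $\lambda^{(0)}$, and positive constants $\mu_0<1$, $\tau<1$, $\omega_0\le1$, $\eta_0$, $\alpha_\omega$, $\beta_\omega$, $\alpha_\eta$, $\beta_\eta$. Set $\mu^{(0)}=\mu_0$, $\omega^{(0)}=\omega_0\mu_0^{\alpha_\omega}$, $\eta^{(0)}=\eta_0\mu_0^{\alpha_\eta}$, and $k=0$.

**Step 1 [Inner iteration].** Let $\Delta^{(k)}$ be the largest integer power of two not exceeding $\theta^{(k)}\omega^{(k)}$, where

$$
\boxed{\theta^{(k)}=\sqrt{\mu^{(k)}}}.
$$

Starting from $x^{(k-1)}$, apply the search to $\Phi^{(k)}=\Phi(\cdot\,;\lambda^{(k)},\mu^{(k)})$ on $B$, using

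$$
\boxed{\text{the moves of Fig. 3.1 with }M=M^{(k)}\text{ and initial mesh size }2^{-p}}.
$$

Stop at the first unsuccessful iteration with mesh size $\Delta^{(k)}$, and call the current point $x^{(k)}$. Go to Step 2 if $\|c(x^{(k)})\|\le\eta^{(k)}$ and to Step 3 otherwise.

**Step 2 [Multiplier update].** With $\bar\lambda^{(k)}=\lambda^{(k)}+c(x^{(k)})/\mu^{(k)}$, set

$$
\lambda^{(k+1)}=\bar\lambda^{(k)},\quad\mu^{(k+1)}=\mu^{(k)},\quad
\omega^{(k+1)}=\omega^{(k)}(\mu^{(k)})^{\beta_\omega},\quad
\eta^{(k+1)}=\eta^{(k)}(\mu^{(k)})^{\beta_\eta}.
$$

Increase $k$ and return to Step 1.

**Step 3 [Penalty update].** Set

$$
\lambda^{(k+1)}=\lambda^{(k)},\quad\mu^{(k+1)}=\tau\mu^{(k)},\quad
\omega^{(k+1)}=\omega_0(\mu^{(k+1)})^{\alpha_\omega},\quad
\eta^{(k+1)}=\eta_0(\mu^{(k+1)})^{\alpha_\eta}.
$$

Increase $k$ and return to Step 1.

These updates force $\omega^{(k)}\to0$ and $\eta^{(k)}\to0$. We require $M^{(k)}\to\infty$ and $M^{(k)}\omega^{(k)}\to0$. The growth of $M^{(k)}$ may be arbitrarily slow, since its only purpose is to exceed an unknown constant. By (3.1), the length $\rho$ decreases during Step 1 from $1$ to a final value $\rho^{(k)}$ satisfying

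$$
\omega^{(k)}/2<\rho^{(k)}<2\omega^{(k)}.\tag{4.1}
$$

The next fact comes from [9] and does not depend on how the subproblems are solved.

**LEMMA 4.1.** *Either $\mu^{(k)}$ is eventually constant and $\lambda^{(k)}$ converges, or $\mu^{(k)}\to0$ and $\mu^{(k)}\|\lambda^{(k)}\|\to0$.*

*Proof.* The tolerances $\eta^{(k)}$ used while $\mu^{(k)}=\tau^i\mu_0$ sum to at most $s_i=\eta_0(\tau^i\mu_0)^{\alpha_\eta}/(1-\mu_0^{\beta_\eta})$. Step 2 moves $\mu\lambda$ by at most $\eta^{(k)}$, which settles the case where Step 3 occurs finitely often. Otherwise let $b_i$ be the largest value of $\mu^{(k)}\|\lambda^{(k)}\|$ while $\mu^{(k)}=\tau^i\mu_0$. Then $b_i\le\tau b_{i-1}+s_i$, so $b_i\to0$. □

## 5. Convergence analysis.

Call $x^*\in B$ *regular* if $A(x^*)_{F^*}$ has rank $m$, where $F^*=\{j\mid\ell_j<x^*_j<u_j\}$. We use the following assumptions, each of which is implied by its namesake in [13].

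**AS1.** *$f$ and $c$ are of class $C^2$ on $B$.*

**AS2.** *The sequence $\{x^{(k)}\}$ is bounded.*

**AS3.** *Every limit point of $\{x^{(k)}\}$ is regular.*

**PS1.** *Each level set $\{x\in B\mid\Phi^{(k)}(x)\le\Phi^{(k)}(x^{(k-1)})\}$ is compact.*

A compact set contains finitely many points of a mesh, so (PS1) ensures that Step 1 terminates.

### 5.1. The relationship between the mesh size and the KKT residual.

Whatever the value of $\sigma\in[0,1]$, an unsuccessful iteration satisfies

$$
\Phi(x^+)\ge\Phi(x)-\rho^2.\tag{5.1}
$$

Suppose that $\|\nabla^2\Psi\|\le b$ at the points of $B$ within distance $\Delta$ of $x$. Since $\mu\rho^2\le4\Delta^2$, Taylor's theorem and (5.1) give

$$
\pm\partial_j\Psi(x)\ge-(4+b/2)\Delta\qquad\text{whenever }x\pm\Delta e_j\in B.\tag{5.2}
$$

This is the information used in [13], and it yields a residual of order $\Delta/\mu$. The restored points improve on it by a factor $\sqrt\mu$.

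**PROPOSITION 5.1.** *Assume (AS1), and let $x^*$ be feasible and regular. There are positive constants $\epsilon$ and $C$, depending only on the problem and $x^*$, with the following property. Let $x\in B$, $0<\mu<1$, and*

$$
\max\bigl(\|x-x^*\|,\ \mu\|\lambda\|,\ 1/M,\ M\rho\bigr)\le\epsilon.
$$

*If the moves of Fig. 3.1 return a point satisfying (5.1), then there is a vector $\nu$ with $\|\nu\|\le C$ such that*

$$
\|P(x,g_L(x;\nu))\|\le C\,\frac{\Delta}{\sqrt\mu},\qquad \|\bar\lambda-\nu\|\le C\,\frac\Delta\mu .\tag{5.3}
$$

*Proof.* Write $A=A(x^*)$. We start with $\epsilon\le1$ and reduce it finitely many times. Constants implied by $O(\cdot)$ depend only on the problem and $x^*$, and not on $\epsilon$.

Every point considered below lies in $B$ within $O(\epsilon)$ of $x^*$. At such points (2.1) gives

$$
\nabla^2\Psi=A^TA+O(\epsilon+\mu).\tag{5.4}
$$

In particular, (5.2) holds with $b=O(1)$.

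If $\mu>\epsilon$, take $\nu=\bar\lambda$. Then $\|\nu\|\le(\mu\|\lambda\|+\|c(x)\|)/\mu=O(1)$. By (5.2) and (2.2), the residual is $O(\Delta/\mu)=O(\epsilon^{-1/2}\Delta/\sqrt\mu)$, which suffices once $\epsilon$ is fixed.

From now on let $\mu\le\epsilon$, so that $\Delta\le\sqrt\epsilon\,\rho$. For small $\epsilon$ we have $F^*\subset F$. Also, by (5.2),

$$
\nabla\Psi(x)_F=O(\Delta).\tag{5.5}
$$

*Restoration along independent columns.* Call $I$ *independent* if the columns of $A_I$ are linearly independent. Choose $a>0$ so that $\|Az\|^2\ge2a\|z\|^2$ for every $z$ supported on an independent set.

Let $I\subset F$ be independent, let $j\notin I$, and let $y=x\pm\rho e_j\in B$. We check the hypotheses of Lemma 3.1. The definition of $F$ gives $Q\subset B$. For small $\epsilon$, (5.4) places the relevant eigenvalues in $[a,b]$. By (5.4) and (5.5), $\nabla\Psi(y)_I=O(\rho)$. Finally, $M\ge1/\epsilon\ge6D/b$ for small $\epsilon$. Therefore

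$$
\Psi(R(y,I))=\min_Q\Psi+O(\Delta^2).\tag{5.6}
$$

*Step b) finds a basis.* Suppose that the current set $I$ in step b) is independent and $|I|<m$. For $j\in F\setminus I$, let $h_j$ be the minimum of $\|A(e_j+z)\|^2$ over vectors $z$ supported on $I$, and let $z^j$ attain it. There are finitely many pairs $(I,j)$, so $z^j=O(1)$ and the nonzero values of $h_j$ are bounded away from zero.

Let $z$ be supported on $I$ with $\|z\|_\infty\le2M$. Taylor's theorem, (5.4), (5.5), and the inequality $\|e_j+z\|\ge1$ give

$$
\frac{\Psi(x+\rho(e_j+z))-\Psi(x)}{\rho^2}=\tfrac12\|A(e_j+z)\|^2+O(\sqrt\epsilon)\,\|e_j+z\|^2.\tag{5.7}
$$

For small $\epsilon$ the choice $z=z^j$ is allowed, and it gives the value $h_j/2+O(\sqrt\epsilon)$. For every $z$ supported on $I$,

$$
\tfrac12\|A(e_j+z)\|^2\ge\tfrac12h_j+a\|z-z^j\|^2,\qquad \|e_j+z\|^2\le O(1)+2\|z-z^j\|^2 .
$$

For small $\epsilon$ the minimum of (5.7) is therefore $h_j/2+O(\sqrt\epsilon)$. With (5.6), this shows that

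$$
\frac{\Psi(y_j)-\Psi(x)}{\rho^2}=\tfrac12h_j+O(\sqrt\epsilon).
$$

Since $A_{F^*}$ has rank $m$, some $j\in F^*\setminus I$ has $h_j>0$. For small $\epsilon$, an index that maximizes $\Phi(y_j)$ must then also have $h_j>0$, so the enlarged set is independent. By induction, step b) ends with $|I|=m$ and $A_I$ nonsingular.

*The multiplier.* For small $\epsilon$ the matrix $A(x)_I$ has an inverse of norm $O(1)$. Put

$$
\nu=-A(x)_I^{-T}\nabla f(x)_I,\qquad g=g_L(x;\nu).
$$

Then $\nu=O(1)$ and $g_I=0$. Since $\nabla\Psi(x)_I=\mu A(x)_I^T(\bar\lambda-\nu)$, the second bound in (5.3) follows from (5.5).

*The residual.* Let $j\notin I$ and $y=x\pm\rho e_j\in B$. Identify vectors supported on $I$ with $\mathbb R^m$, and consider

$$
T(z)=z-A_I^{-1}\bigl(c(y+z)-c(x)\bigr),\qquad\|z\|\le2M\rho .
$$

The derivative of $T$ is $O(\epsilon)$, and $T(0)=O(\rho)$. For small $\epsilon$, the map $T$ therefore has Lipschitz constant at most $1/2$ and satisfies $\|T(0)\|\le M\rho$. It maps the ball into itself and has a fixed point $z$ with $\|z\|\le2\|T(0)\|=O(\rho)$.

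The point $\hat y=y+z$ lies in $Q$ and satisfies $c(\hat y)=c(x)$. Between $x$ and $\hat y$ the function $\Phi$ thus changes by the same amount as $f+\nu^Tc$, whose Hessian is $O(1)$. Because $g_I=0$,

$$
\Phi(\hat y)-\Phi(x)=\pm\rho g_j+O(\rho^2).
$$

Combining this with (5.1) and (5.6), we obtain

$$
-\rho^2\le\Phi(y_j^\pm)-\Phi(x)\le\pm\rho g_j+O(\rho^2)+O(\Delta^2/\mu).
$$

As $\Delta^2/\mu\le\rho^2$, it follows that $\pm g_j\ge-O(\rho)$. The same inequality is trivial for $j\in I$. Now (2.2) with $t=\rho$, together with (3.1), gives the first bound in (5.3). □

### 5.2. Convergence and complexity results.

**THEOREM 5.2.** *Assume (AS1)–(AS3) and (PS1). For the algorithm of Section 4 we have $c(x^{(k)})\to0$, and there are a constant $C$ and a bounded sequence $\{\nu^{(k)}\}$ such that, for all $k$,*

$$
\|P(x^{(k)},g_L(x^{(k)};\nu^{(k)}))\|\le C\omega^{(k)},\qquad
\|\bar\lambda^{(k)}-\nu^{(k)}\|\le C\omega^{(k)}/\sqrt{\mu^{(k)}}.\tag{5.8}
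$$

*Every limit point of $\{x^{(k)}\}$ is a KKT point of (1.1).*

*Proof.* By Lemma 4.1, $\mu^{(k)}\lambda^{(k)}$ is bounded. By (2.1) and (AS2), inequality (5.2) therefore holds at $x^{(k)}$ with $b$ independent of $k$.

Suppose first that $\mu^{(k)}$ is eventually constant. Then $\|c(x^{(k)})\|\le\eta^{(k)}\to0$ for large $k$. The vectors $\nu^{(k)}=\bar\lambda^{(k)}$ are bounded, and (5.8) follows from (5.2) and (2.2).

Suppose instead that $\mu^{(k)}\to0$ and $\mu^{(k)}\lambda^{(k)}\to0$. Along a subsequence converging to $x^*$,

$$
\mu^{(k)}\nabla\Phi^{(k)}(x^{(k)})\to A(x^*)^Tc(x^*).
$$

By (5.2), the components of this limit indexed by $F^*$ vanish. Hence $c(x^*)=0$ by (AS3).

The limit points thus form a compact set of feasible regular points. Cover it by finitely many open balls with the centers and radii supplied by Proposition 5.1. For large $k$ the iterate $x^{(k)}$ lies in one of these balls. The other hypotheses of the proposition hold for large $k$ by (4.1) and the conditions on $M^{(k)}$. Since $\Delta^{(k)}\le\sqrt{\mu^{(k)}}\,\omega^{(k)}$, we obtain (5.8). For the finitely many remaining $k$, take $\nu^{(k)}=\bar\lambda^{(k)}$ and enlarge $C$.

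The last assertion follows on passing to a subsequence along which $\nu^{(k)}$ also converges. □

If $\alpha_\omega>1/2$, then (5.8) gives $\bar\lambda^{(k)}-\nu^{(k)}\to0$. For $\alpha_\omega\le1/2$ we do not claim that the multiplier estimates converge. Indeed, if $c(x)=x_2$, $\lambda=0$, and $x_2\in\frac13+\Delta\mathbb Z$ for a power of two $\Delta\le1$, then $|\bar\lambda|\ge\Delta/(3\mu)$ for any exploratory moves. The condition $\Delta=o(\mu)$ can thus be necessary for the multiplier estimates even though the iterates do not need it.

To count iterations we use sufficient decrease, in the manner of Vicente [15].

**THEOREM 5.3.** *Under the assumptions of Theorem 5.2, let $\sigma>0$. There is a constant $C$, independent of $k$, such that Step 1 takes at most $C(\omega^{(k)})^{-2}$ iterations and at most $CM^{(k)}(\omega^{(k)})^{-2}\log(2/\mu^{(k)})$ evaluations.*

*Proof.* By (5.8), $\|\bar\lambda^{(k)}\|=O((\mu^{(k)})^{-1/2})$. Each $\lambda^{(k)}$ equals $\lambda^{(0)}$ or an earlier $\bar\lambda^{(i)}$, and $\mu^{(k)}$ is nonincreasing, so $\lambda^{(k)}$ obeys the same bound. Hence

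$$
c(x^{(k)})=\mu^{(k)}(\bar\lambda^{(k)}-\lambda^{(k)})=O\bigl((\mu^{(k)})^{1/2}\bigr).
$$

Since $\mu^{(k-1)}\le\mu^{(k)}/\tau$, both $\Phi^{(k)}(x^{(k-1)})$ and $\Phi^{(k)}(x^{(k)})$ are bounded independently of $k$.

By (4.1), each successful iteration reduces $\Phi^{(k)}$ by at least $\sigma(\omega^{(k)})^2/4$, and there are at most $2+\log_2(1/\omega^{(k)})$ unsuccessful iterations. This bounds the number of iterations, and (3.2) bounds the cost of each. □

For a single subproblem started at a feasible point, the constants can be chosen independently of the run, and $M$ can be held fixed.

**COROLLARY 5.4.** *Assume (AS1), that $B$ is bounded, and that every feasible point is regular. Let $\sigma>0$. There are $M$, $\epsilon_0>0$, and $C$, depending only on the problem and $\sigma$, such that the following holds for all $\mu,\omega\in(0,\epsilon_0]$. Started at a feasible point with $\lambda=0$, Step 1 uses at most $C\omega^{-2}\log(1/\mu)$ evaluations and returns a point $x$ with*

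$$
\|c(x)\|\le C\sqrt\mu,\qquad\inf_\nu\|P(x,g_L(x;\nu))\|\le C\omega .
$$

*Proof.* Let $V=\max_Bf-\min_Bf$. The total decrease in $\Phi$ is at most $V$, which gives the count as in Theorem 5.3. Since $\Phi$ never increases, $\|c(x)\|^2\le2\mu V$.

Cover the feasible set by finitely many open balls from Proposition 5.1, and let $\epsilon$ be their least radius. Take $M=\lceil1/\epsilon\rceil$. If $\epsilon_0$ is small, then $x$ lies in one of the balls and $M\rho<2M\omega\le\epsilon$ at the last iteration. The proposition now applies. □

### 5.3. The sharpness of the square root.

Consider the problem

$$
\begin{array}{ll}\text{minimize}& x_1^2\\ \text{subject to}& (2+x_1)x_2=0\\ &-1\le x_1\le1.\end{array}\tag{5.9}
$$

Every point of $B$ is regular, and (AS1) and (PS1) hold. The feasible set is the segment $x_2=0$, and the only KKT point is the origin.

**THEOREM 5.5.** *Let $0\le s<1/2$ and $s+\alpha_\omega<\alpha_\eta<1/2$. In Step 1 take $\theta^{(k)}=(\mu^{(k)})^s$, and use any pattern search in the sense of Section 2 whose initial mesh size is a power of two no smaller than $\Delta^{(k)}$. Apply the algorithm to (5.9) with $\lambda^{(0)}=0$. There is a set $E\subset[0,1]$, independent of the exploratory moves and of measure at most*

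$$
\frac{4\eta_0}{\omega_0\,(1-\tau^{\alpha_\eta-s-\alpha_\omega})},
$$

*such that $x^{(k)}\to(-1,0)$ whenever $x_2^{(-1)}\in[0,1]\setminus E$. The limit maximizes $f$ on the feasible set and is not a KKT point.*

*Proof.* Let $\mu_k$, $\eta_k$, and $\Delta_k$ be the values that the parameters take if Step 3 is always executed. Thus

$$
\mu_k=\tau^k\mu_0,\qquad\eta_k=\eta_0\mu_k^{\alpha_\eta},\qquad\tfrac12\omega_0\mu_k^{s+\alpha_\omega}<\Delta_k\le\omega_0\mu_k^{s+\alpha_\omega}.
$$

Let $E$ consist of the points of $[0,1]$ that lie within $\eta_k$ of $\Delta_k\mathbb Z$ for some $k$. Its measure is at most $\sum_k2\eta_k/\Delta_k$, which gives the stated bound.

Let $x_2^{(-1)}\in[0,1]\setminus E$, and suppose that Step 3 was executed at every iteration before $k$. All mesh sizes used so far are multiples of $\Delta_k$, so $x_2^{(k)}\in x_2^{(-1)}+\Delta_k\mathbb Z$. It follows that $|c(x^{(k)})|\ge|x_2^{(k)}|>\eta_k$, and Step 3 is executed again. By induction, $\lambda^{(k)}=0$ for all $k$.

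The steps $\pm\Delta_ke_2$ fail at $x^{(k)}$, so $|x_2^{(k)}|\le\Delta_k/2\to0$. Moreover,

$$
\Phi^{(k)}(x_1,x_2^{(k)})=x_1^2+\zeta_k(2+x_1)^2,\qquad
\zeta_k=\frac{(x_2^{(k)})^2}{2\mu_k}\ge\frac{\eta_k^2}{2\mu_k}\to\infty .
$$

Once $\zeta_k\ge1$, this function of $x_1$ is strictly increasing on $[-1,1]$. The step $-\Delta_ke_1$ can then fail only by leaving $B$, so $x_1^{(k)}<-1+\Delta_k$. □

The measure of $E$ is as small as we please when $\eta_0$ is small. The constants in Theorem 5.5 are covered by the global convergence theorem of [13]. They are not covered by its theorem on the boundedness of $1/\mu^{(k)}$, which requires $\alpha_\eta<\alpha_\omega$.

The same example locates the threshold exactly. Take $\lambda=0$, $x_2^{(-1)}=1/3$, arbitrary $\mu_k>0$, and nonincreasing powers of two $\Delta_k\le1$ that tend to zero. Then $|x_2^{(k)}|=\Delta_k/3$ and $\zeta_k=\Delta_k^2/(18\mu_k)$. The coordinate $x_1^{(k)}$ lies within $\Delta_k$ of the one-dimensional minimizer $-\min(1,2\zeta_k/(1+\zeta_k))$. Hence the iterates converge to the KKT point if and only if $\Delta_k=o(\sqrt{\mu_k})$.

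## 6. Fixed patterns and linear constraints.

We now ask what can be gained simply by enlarging the pattern. Let $c(x)=Ax-c_0$. Fix $\gamma,\tau\in(0,1)$, and put

$$
\mu_k=\tau^k,\qquad\Delta_k=\mu_k^\gamma,\qquad\kappa^*=\frac{(1-\gamma)m}{2n-m}.
$$

Note that $\kappa^*<\gamma$ exactly when $\gamma>m/(2n)$.

Call a sequence of finite patterns $\Gamma_k\subset\mathbb Z^n$ *adequate for $A$* if the following holds for every $C^2$ objective, every $c_0$ and $B$, and every sequence $\{\lambda_k\}$. Suppose that $x_k\in B$ and that, for all large $k$, no point of $B\cap(x_k+\Delta_k\Gamma_k)$ has a smaller value of $\Phi(\cdot\,;\lambda_k,\mu_k)$ than $x_k$. Then every feasible regular limit point of $\{x_k\}$ is a KKT point.

We need a form of the classical transference principle [8]. We derive it from the following consequence of Banaszczyk's theorem [3]: if every nonzero vector in the dual of a full-rank lattice $\Lambda\subset\mathbb R^n$ has length at least $h$, then every point of $\mathbb R^n$ is within $n/h$ of $\Lambda$. In both proofs below, $A$ is given independent standard normal entries, so that "almost surely" means "for Lebesgue almost every $A$."

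**LEMMA 6.1.** *For almost every $A\in\mathbb R^{m\times n}$ and every $0<s<(n-m)/m$, the following holds for all sufficiently large $r$. For each $y\in\mathbb R^n$ there is $d\in\mathbb Z^n$ with $\|d-y\|\le r$ and $\|A(d-y)\|\le r^{-s}$.*

*Proof.* Choose a rational $\beta\in(0,(n-m)/n)$ with $\beta/(1-\beta)>s$. Let $N$ be the orthogonal projector onto the null space of $A$, and let $N^\perp$ be the complementary projector.

For fixed $z\ne0$, rotation invariance shows that the event $\|Nz\|\le t\|z\|$ has probability $O(t^{n-m})$. The sum of $\|z\|^{-(n-m)/\beta}$ over nonzero integer vectors converges. By the Borel–Cantelli lemma, there is almost surely an $a>0$ such that $\|Nz\|\ge a\|z\|^{1-1/\beta}$ for all nonzero $z\in\mathbb Z^n$.

For $T\ge1$ let $W=T^{-1}N+N^\perp$. The dual of $W\mathbb Z^n$ is $W^{-1}\mathbb Z^n$. For nonzero integer $z$,

$$
\|W^{-1}z\|\ge\max(\|z\|,T\|Nz\|)\ge\|z\|^{1-\beta}(T\|Nz\|)^\beta\ge(aT)^\beta .
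$$

Hence some $d\in\mathbb Z^n$ satisfies $\|W(d-y)\|\le n(aT)^{-\beta}$. It follows that $\|d-y\|\le na^{-\beta}T^{1-\beta}$ and, because $AW=A$, that $\|A(d-y)\|=O(T^{-\beta})$. Now choose $T$ so that $na^{-\beta}T^{1-\beta}=r$. □

**THEOREM 6.2.**

(i) *If $\gamma>m/(2n)$ and $\kappa>\kappa^*$, then the patterns $\Gamma_k=\{d\in\mathbb Z^n\mid\|d\|_\infty\le\mu_k^{-\kappa}\}$, which have $O(\mu_k^{-n\kappa})$ elements, are adequate for almost every $A$.*

(ii) *If $\kappa<\kappa^*$, then any given sequence of patterns with $O(\mu_k^{-n\kappa})$ elements is inadequate for almost every $A$.*

(iii) *If $\gamma<m/(2n)$, then for almost every $A$ no sequence of patterns is adequate.*

*Proof.* (i) Enlarging the patterns preserves adequacy, so we may assume $\kappa<\gamma$. Put $q_k=\mu_k^{-\kappa}$, so that $q_k\to\infty$ and $q_k\Delta_k\to0$. Let $A$ have rank $m$ and satisfy Lemma 6.1.

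Suppose that a subsequence of $\{x_k\}$ converges to a feasible regular point $x^*$ that is not a KKT point. By Farkas' lemma there is a vector $v$ in the tangent cone of $B$ at $x^*$ with $Av=0$ and $\nabla f(x^*)^Tv<0$. Since $A_{F^*}$ has rank $m$, we may perturb $v$ within the null space so that it points strictly inward at every active bound. Scale it so that $\|v\|_\infty=1/2$.

Let $w(x)=c(x)+\mu_k\lambda_k$. Up to a constant, $\Phi=f+\|w\|^2/(2\mu_k)$. For large $k$ in the subsequence, the failure of the steps $\pm\Delta_ke_j$, $j\in F^*$, gives $A_{F^*}^Tw(x_k)=O(\Delta_k+\mu_k)$. Thus $w(x_k)=O(\Delta_k)$.

Because $\kappa>\kappa^*$, we can choose positive $s<(n-m)/m$ and $\xi<1$ with $\kappa(1+2s\xi)>1-\gamma$. Apply Lemma 6.1 with $r=q_k^\xi$ and

$$
y=q_kv-A^T(AA^T)^{-1}w(x_k)/\Delta_k .
$$

The resulting integer vector is $d=q_kv+o(q_k)$. For large $k$, therefore, $d\in\Gamma_k$ and $x_k+\Delta_kd\in B$. Furthermore, $w(x_k+\Delta_kd)=\Delta_kA(d-y)$, so

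$$
\frac{\Phi(x_k+\Delta_kd)-\Phi(x_k)}{q_k\Delta_k}\le\nabla f(x^*)^Tv+o(1)+\tfrac12\mu_k^{\gamma-1+\kappa(1+2s\xi)} .
$$

The right side is eventually negative, which is a contradiction.

(ii) Take $c_0=0$, $B=[-1,1]^n$, $\lambda_k=0$, and $f(x)=v^Tx$, where $v$ is a unit vector with $Av=0$. Almost surely the origin is feasible and regular but is not a KKT point. A nonzero step $\Delta_kd$ from the origin can reduce $\Phi$ only if

$$
\|Ad\|^2<2(\mu_k/\Delta_k)\|d\|.\tag{6.1}
$$

The vector $Ad/\|d\|$ is standard normal in $\mathbb R^m$, so (6.1) has probability $O\bigl((\mu_k^{1-\gamma}/\|d\|)^{m/2}\bigr)$. The $i$th shortest nonzero integer vector has length at least a constant times $i^{1/n}$. Hence the probability that (6.1) holds for some $d\in\Gamma_k$ is

$$
O\bigl(\mu_k^{(1-\gamma)m/2}\,|\Gamma_k|^{1-m/(2n)}\bigr)=O\bigl(\mu_k^{(\kappa^*-\kappa)(2n-m)/2}\bigr).
$$

These probabilities are summable. Almost surely, then, no step of $\Delta_k\Gamma_k$ reduces $\Phi$ once $k$ is large. The sequence $x_k=0$ shows that the patterns are inadequate.

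(iii) Apply the argument for (ii) to $\{d\in\mathbb Z^n\mid\|d\|_\infty\le1/\Delta_k\}$, for which $\kappa=\gamma<\kappa^*$. This pattern contains every step from the origin that remains in $B$. □

Part (ii) also limits adaptive moves. Call an exploratory moves algorithm a *comparison tree of depth $H$* if it makes at most $H$ comparisons of values of $\Phi$ at points of $B\cap(x+\Delta\mathbb Z^n)$ and returns $x$ or one of the points compared. Each pair to be compared must be determined by $x$, $B$, $\Delta$, $\mu$, and the outcomes of earlier comparisons in the same iteration. For given $n$, $m$, and $M$, Fig. 3.1 with a fixed rule for ties is such a tree, of depth $O(M\log(2/\mu))$.

**COROLLARY 6.3.** *Let $0<\kappa<\kappa^*$, and for each $k$ fix a comparison tree of depth at most $n\kappa\log_3(1/\mu_k)$. For almost every $A$ there is a problem with linear objective and constraints $Ax=0$, and a feasible regular point that is not a KKT point, at which the $k$th tree finds no decrease with parameters $(\lambda,\mu,\Delta)=(0,\mu_k,\Delta_k)$ for all large $k$.*

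*Proof.* Use $x=0$ and $B=[-1,1]^n$. A comparison has three possible outcomes, so a tree of depth $H$ has at most $(3^H-1)/2$ comparison nodes. These involve fewer than $3^H$ points. Let $\Gamma_k$ collect the corresponding integer vectors for the $k$th tree. It does not depend on $A$ and has at most $\mu_k^{-n\kappa}$ elements, so the proof of Theorem 6.2(ii) applies. □

## 7. Conclusion.

Three exponents govern the mesh size $\mu^\gamma$ in augmented Lagrangian pattern search. Patterns of bounded cardinality that are fixed in advance do not in general allow $\gamma<1$. For smooth constraints that are regular at the limit points, the worst-case threshold is $1/2$, and comparisons of values of the augmented Lagrangian reach it at essentially logarithmic cost per iteration. For almost all linear constraints, sufficiently large patterns lower the threshold to $m/(2n)$.

We have not determined the least cardinality of a fixed pattern for nonlinear constraints, nor tested the new moves numerically. The constants in Proposition 5.1 depend on the conditioning of submatrices of the Jacobian, so the value of $\mu$ below which restoration repays its cost will vary from problem to problem.

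## REFERENCES

[1] J. Abadie and J. Carpentier, *Generalization of the Wolfe reduced gradient method to the case of nonlinear constraints*, in Optimization, R. Fletcher, ed., Academic Press, 1969, pp. 37–47.

[2] C. Audet, A. Brilli, Y. Diouane, S. Le Digabel, E. J. Silva, and C. Tribes, *A penalty-interior point method combined with MADS for equality and inequality constrained optimization*, arXiv:2601.20811, 2026.

[3] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Mathematische Annalen, 296 (1993), pp. 625–635.

[4] A. Brilli, A. L. Custódio, G. Liuzzi, and E. J. Silva, *Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search*, arXiv:2407.21634, 2024.

[5] L. F. Bueno, A. Friedlander, J. M. Martínez, and F. N. C. Sobral, *Inexact restoration method for derivative-free optimization with smooth constraints*, SIAM Journal on Optimization, 23 (2013), pp. 1189–1213.

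[6] P. Businger and G. H. Golub, *Linear least squares solutions by Householder transformations*, Numerische Mathematik, 7 (1965), pp. 269–276.

[7] C. Cartis, N. I. M. Gould, and P. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM Journal on Optimization, 21 (2011), pp. 1721–1739.

[8] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.

[9] A. R. Conn, N. I. M. Gould, and P. L. Toint, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds*, SIAM Journal on Numerical Analysis, 28 (1991), pp. 545–572.

[10] I. M. Gelfand and M. L. Tsetlin, *The principle of nonlocal search in automatic optimization systems*, Doklady Akademii Nauk SSSR, 137 (1961), pp. 295–298.

[11] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134, 2026.

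[12] T. G. Kolda, R. M. Lewis, and V. Torczon, *A generating set direct search augmented Lagrangian algorithm for optimization with a combination of general and linear constraints*, Tech. Report SAND2006-5315, Sandia National Laboratories, 2006.

[13] R. M. Lewis and V. Torczon, *A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds*, SIAM Journal on Optimization, 12 (2002), pp. 1075–1089.

[14] G. Liuzzi, S. Lucidi, and M. Sciandrone, *Sequential penalty derivative-free methods for nonlinear constrained optimization*, SIAM Journal on Optimization, 20 (2010), pp. 2614–2635.

[15] L. N. Vicente, *Worst case complexity of direct search*, EURO Journal on Computational Optimization, 1 (2013), pp. 143–153.
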